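\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Local Minima of Robust Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust kernel density estimator of Kim and Scott is used with Hampel's
loss, which is not convex, and is computed by a descent method. We determine
what its local minima estimate as the sample grows and the bandwidth shrinks.
A local minimum rejects almost all of the data, or rejects none, or converges to
the density conditioned on a cluster: a set bounded by a single density contour,
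whose level solves an explicit equation. One index decides, up to borderline
cases, which smooth clusters occur. The main tool is a Liouville theorem for
stable solutions of a convolution equation, valid in every dimension.

As consequences, a suitably tuned objective has a local minimum that is
asymptotically unaffected by remote contamination of any proportion. With the
customary percentile tuning, on the other hand, \emph{every} local minimum on
clean Gaussian data discards all but a vanishing fraction of the sample.
\end{abstract}

\section{Introduction}
A kernel density estimator (KDE) with a Gaussian kernel is a sample mean in a
reproducing kernel Hilbert space. Kim and Scott \cite{ks} replaced this mean by
an $M$-estimate and called the result the robust kernel density estimator
(RKDE). Given a sample from
\[
f=(1-p)f_0+pf_1,
\]
it is meant to estimate the nominal density $f_0$ when the contamination $f_1$
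is outlying, diffuse and in the minority. It is computed by kernelized
iteratively re-weighted least squares (KIRWLS), which reaches the global minimum
when the objective is strictly convex. The benchmark experiments in \cite{ks},
and later in \cite{vs14}, use Hampel's redescending loss instead. A descent
method can then be expected to deliver only a local minimum. So what do the
local minima estimate?

It is not obvious that this question has a short answer. Each point is weighted
by an increasing function of the estimate at that point. Retained points
therefore support their neighbors, and rejected regions tend to stay rejected.
One might expect a great many locally optimal patterns of spots and stripes at
the scale of the bandwidth.

We show that such patterns are unstable, and we classify what remains. Apart
from two degenerate alternatives, every local minimum converges to
$f\one_S/P(S)$ for a set $S$ bounded by one contour of $f$
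(Theorem~\ref{thm:class}). The set may omit modes of any height and may include
shallow valleys. We then attach an index $\chi(S)$ to $S$. Under regularity
conditions, $S$ is realized by local minima if $f$ decreases across its boundary
and $\chi(S)<1$ (Theorem~\ref{thm:exist}), and only if $f$ decreases across its
boundary and $\chi(S)\le1$ (Theorem~\ref{thm:nec}).

The closest earlier work is that of Vandermeulen and Scott \cite{vs13}, who
proved for a class of losses that the RKDE converges in $L^1$ to $f$,
contamination included. Guarantees under contamination were later obtained for
different estimators, based on scaling and projection \cite{vs14} or on
medians of means \cite{mom}. The paper \cite{vs14} also discusses a KDE refitted
on an estimated level set, whose limit has the same form as ours with
$S=\{f>T\}$. Marin et al.\ \cite{marin} showed that the global optimum of a
small-bandwidth approximation to kernel $k$-means isolates the mode. This is
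akin to the collapse we find, but it concerns global optima of a population
criterion. We know of no earlier description of the local minima of the RKDE
objective.

Our methods come from the theory of phase transitions. Liu, Wang, Wei and Wu
\cite{lwww} proved that bounded stable solutions of unbalanced semilinear
elliptic equations are constant, by combining the Sternberg--Zumbrun inequality
\cite{sz} with a compactness argument. A version for the fractional Laplacian
appears in \cite{frac}. Theorem~\ref{thm:liou} adapts the strategy of
\cite{lwww} to a convolution equation with a nonsmooth nonlinearity. The
equal-area rule in its proof is classical for neural field equations \cite{em}.
The construction of local minima by constrained minimization follows Kohn and
Sternberg \cite{kohn}, and passing to the limit in a second variation along a
vector field is an idea used for the Allen--Cahn functional by Le \cite{le}.

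Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:class} gives the
classification, and Section~\ref{sec:stab} determines which clusters occur.
Section~\ref{sec:cons} treats contaminated and clean data, and
Section~\ref{sec:concl} concludes. All proofs are in Section~\ref{sec:proofs}.

\section{The RKDE with Hampel's Loss}\label{sec:setup}
Let $X_1,X_2,\dots\in\R^d$ be independent with law $P$ and density $f$, and let
$P_n$ be the empirical measure. Let $G$ be the standard normal density on
$\R^d$ and $k(x)=\sigma^{-d}G(x/\sigma)$. The kernel $k(x-y)$ has Hilbert space
$\cH$, norm $\|\cdot\|$, and feature map $\Phi(x)=k(\cdot-x)$, with
$\|\Phi(x)\|^2=\tau^2=(2\pi\sigma^2)^{-d/2}$. For a function $w$ write
\[
Kw=\frac1n\sum_{i=1}^n w(X_i)\Phi(X_i),
\]
so that $K1$ is the KDE. The RKDE objective is
\[
J(g)=\frac1n\sum_{i=1}^n\rho\bigl(\|\Phi(X_i)-g\|\bigr),\qquad g\in\cH .
\]
Here $\rho$ is Hampel's loss with parameters $0<a\le b<c$. That is, $\rho(0)=0$
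and
\[
\rho'(r)=\min\{r,\ a,\ a(c-r)_+/(c-b)\}.
\]
Put $\varphi(r)=\rho'(r)/r$, with $\varphi(0)=1$, and
\[
w_g(x)=\varphi(\|\Phi(x)-g\|)\in[0,1],\qquad Z_g=P_nw_g .
\]
The point $X_i$ is \emph{rejected} if $w_g(X_i)=0$. Where $Z_g=0$ the objective
takes its largest value $\rho(c)$. We disregard this plateau, so a \emph{local
minimizer} is a local minimizer of $J$ on $\cH$ with $Z_g>0$. Its gradient
vanishes, which gives the representer formula of \cite{ks},
\begin{equation}\label{eq:fixed}
g=Kw_g/Z_g .
\end{equation}
KIRWLS iterates the right side of \eqref{eq:fixed} and never increases $J$
\cite[Theorem 3]{ks}. Hence each of its attracting fixed points is a local
minimizer.

We use the following assumptions.
\begin{itemize}
\item[(B1)] $f$ is uniformly continuous, hence bounded and vanishing at infinity.
\item[(B2)] $\sigma=\sigma_n$ is deterministic, $\sigma\to0$ and
$n\sigma^d/\log n\to\infty$.
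\item[(B3)] The parameters $a,b,c$ may depend on the data. For constants
$\gamma\in\R$ and $\Delta>0$, almost surely $\tau^2-a^2=O(1)$ and
\[
\gamma_n:=\tfrac12(\tau^2-c^2)\to\gamma,\qquad
\Delta_n:=\tfrac12(c^2-b^2)\to\Delta .
\]
\item[(B4)] $P(f(X)=t)=0$ for every $t$.
\end{itemize}
The most important constant is
\[
\beta:=-2\gamma-\Delta=\lim\bigl(\tfrac12(b^2+c^2)-\tau^2\bigr).
\]

Assumption (B3) describes the scale on which the estimator is tuned in practice.
Let $g_{\rm med}$ minimize $\sum_i\|\Phi(X_i)-g\|$. A \emph{percentile tuning}
takes $a,b,c$ to be the sample quantiles of $\|\Phi(X_i)-g_{\rm med}\|$ of fixed
orders $0<\alpha_a\le\alpha_b<\alpha_c<1$. Kim and Scott use the orders $0.5$,
$0.75$ and $0.85$.

\begin{lemma}\label{lem:tune}
Assume (B1), (B2) and (B4). Let $t_b>t_c>0$ be the quantiles of $f(X)$ of orders
$1-\alpha_b$ and $1-\alpha_c$. A percentile tuning satisfies (B3) with
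\[
\Delta=t_b-t_c,\qquad \beta=\int f^2-t_b-t_c .
\]
\end{lemma}

\section{Classification Theorem}\label{sec:class}
\begin{definition}
Let $S$ be a nonempty bounded set that equals the interior of its closure, and
let $Z=P(S)$. We call $S$ a \emph{cluster} at level $T>0$ if
\begin{itemize}
\item[(C1)] $f=T$ on $\partial S$;
\item[(C2)] $\int_S f\,(f-T)=\beta Z^2$;
\item[(C3)] $T\ge\Delta Z$, and $f\ge(T+\Delta Z)/2$ on $\overline S$.
\end{itemize}
\end{definition}
The simplest candidates are unions of connected components of $\{f>T\}$, which
are the density clusters of Hartigan \cite{hartigan}. Condition (C2) selects the
level, and (C3) allows valleys that are not too deep to be filled in.

\begin{theorem}\label{thm:class}
Assume (B1)--(B4). Almost surely, every sequence $g_n$ of local minimizers,
indexed by any infinite set of sample sizes, has a subsequence along which one
of the following holds.
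\begin{itemize}
\item[(i)] \emph{Collapse.} The fraction of rejected points tends to $1$, and
$\|g_n-f\|_{L^1}\to2$.
\item[(ii)] \emph{No rejection.} No point is rejected, and for some $Z>0$ and
$\lambda<0$,
\[
g_n\to\frac fZ\min\Bigl\{1,\frac{|\lambda|}{(\Delta-f/Z)_+}\Bigr\}
\quad\text{in }L^1 .
\]
This requires $\beta+\Delta>\int f^2$, so it cannot occur under a percentile
tuning.
\item[(iii)] \emph{A cluster.} For some cluster $S$ at level $T$, we have
$w_{g_n}\to\one_S$ locally uniformly on $\{f\ne T\}$, and
$g_n\to f\one_S/P(S)$ in $L^1$.
\end{itemize}
\end{theorem}

The neighborhood on which $g_n$ minimizes $J$ may be arbitrarily small. The
proof uses only the first- and second-order optimality conditions.

To see where the theorem comes from, magnify $g_n$ by a factor $1/\sigma$ around
a point $x$. Equation \eqref{eq:fixed} becomes
\begin{equation}\label{eq:entire}
u=A\,G*H(u)\ \text{ on }\R^d,\qquad
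H(s)=\min\{1,(s-\lambda)_+/\Delta\},
\end{equation}
where $A=f(x)/Z$ and the constants $Z,\lambda$ do not depend on $x$. The
second-order condition becomes
\begin{equation}\label{eq:stable}
\frac A\Delta\iint_{D\times D}G(y-z)\zeta(y)\zeta(z)\,dy\,dz\le\int_D\zeta^2
\quad\text{for all }\zeta\in L^2,
\end{equation}
where $D=\{\lambda<u<\lambda+\Delta\}$. We call a solution of \eqref{eq:entire}
\emph{stable} if it satisfies \eqref{eq:stable}.

\begin{theorem}\label{thm:liou}
Let $d\ge1$, $A\ge0$, $\lambda\ge0$, $\Delta>0$ and $A\ne2\lambda+\Delta$. Every
stable solution $u$ of \eqref{eq:entire} is constant, with $H(u)\in\{0,1\}$.
\end{theorem}

Thus the weights can pass from $0$ to $1$ only on the contour
$f=Z(2\lambda+\Delta)$.

\section{Stability of Clusters}\label{sec:stab}
A cluster is \emph{smooth} if $f$ is $C^2$ near $\partial S$ and $\nabla f\ne0$
on $\partial S$. Its boundary is then a compact $C^2$ hypersurface with outer
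normal $\bn$. Its \emph{index} is the surface integral
\[
\chi(S)=2\beta T\int_{\partial S}\frac1{|\nabla f|}.
\]

\begin{theorem}\label{thm:exist}
Assume (B1)--(B3). Let $S$ be a smooth cluster with strict inequalities in (C3).
Suppose that $\partial_{\bn}f<0$ on $\partial S$ and $\chi(S)<1$. Then almost
surely there are local minimizers $g_n$, for all large $n$, with
$g_n\to f\one_S/P(S)$ in $L^1$.
\end{theorem}

The converse needs a stronger condition on the bandwidth. The usual choice
$\sigma\asymp n^{-1/(d+4)}$ satisfies it.

\begin{theorem}\label{thm:nec}
Assume (B1)--(B4), $d\ge2$ and $\liminf n\sigma^{d+4}>0$. Almost surely, every
smooth cluster with $T>\Delta P(S)$ that arises in
Theorem~\ref{thm:class}(iii) satisfies $\partial_{\bn}f<0$ on $\partial S$ and
$\chi(S)\le1$.
\end{theorem}

\section{Contaminated and Clean Data}\label{sec:cons}
The conditions on $S$ in Theorem~\ref{thm:exist} involve $f$ only near
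$\overline S$. They are also unchanged when $f$ and $T$ are multiplied by the
same constant. Remote contamination therefore does not affect them.

\begin{corollary}\label{cor:robust}
Let $f_0$ be a compactly supported $C^\infty$ density and let $\epsilon>0$. There
are constants $\gamma,\Delta$ and a density $f_*$ with
$\|f_*-f_0\|_{L^1}<\epsilon$ that have the following property. Let $0\le p<1$,
and let $f_1$ be any uniformly continuous density that vanishes on $\{f_0>0\}$.
If $f=(1-p)f_0+pf_1$ and (B2), (B3) hold, then almost surely there are local
minimizers converging to $f_*$ in $L^1$.
\end{corollary}

The contamination need not be diffuse or in the minority. This is an existence
statement: the tuning depends on $f_0$, and $f_1$ may create local minima of its
own.

A density may also have no cluster at all.

\begin{corollary}\label{cor:gauss}
Assume (B2).
\begin{itemize}
\item[(a)] Let $f$ be a Gaussian or Student density on $\R^d$, $d\ge2$, and use
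any percentile tuning. Almost surely, uniformly over all local minimizers $g$,
the fraction of rejected points tends to $1$ and $\|g-f\|_{L^1}\to2$. The same
holds for a Gaussian density on $\R$ with the percentiles of \cite{ks}.
\item[(b)] Let $f$ be Gaussian, $d\ge3$ and $\liminf n\sigma^{d+4}>0$. For any
tuning satisfying (B3), almost surely alternative (iii) can occur only in the
borderline case $T=\Delta P(S)$.
\end{itemize}
\end{corollary}

By (a), a rule designed to reject $15\%$ of a Gaussian sample rejects almost all
of it at every local minimum, and the $L^1$ error tends to its largest possible
value. By (b), in three or more dimensions a different choice of $\gamma$ and
$\Delta$ offers, outside the borderline case, only the alternative of rejecting
nothing.

\section{Conclusions}\label{sec:concl}
At bandwidths for which the KDE is uniformly consistent, the RKDE with Hampel's
loss behaves as a clustering method. Its nondegenerate local minima condition the
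density on a set cut out by one contour, and the gradual descent of the loss
turns into a hard decision.

Two questions are left open. We have classified local minima, but we have not
shown that KIRWLS avoids saddle points from a prescribed start, nor which
minimum it selects. Also, the nearest-neighbor bandwidth used in the experiments
of \cite{ks} is of order $n^{-1/d}$ and violates (B2). Our results do not cover
that regime, and so they do not conflict with those experiments.

\section{Proofs}\label{sec:proofs}
We first rewrite the objective and prove three auxiliary lemmas. The letter $C$
denotes constants that do not depend on $n$.

Put $y_g=g-\frac12\|g\|^2$, so that $\|\Phi(x)-g\|^2=\tau^2-2y_g(x)$. Then
\[
w_g=R_n(y_g),\qquad J(g)=\rho(c)-P_n\Lambda_n(y_g),
\]
where $R_n(y)=\varphi\bigl(\sqrt{(\tau^2-2y)_+}\bigr)$ and
$\Lambda_n(y)=\int_{-\infty}^yR_n$. The function $R_n$ is continuous and
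nondecreasing, so $\Lambda_n$ is convex. It vanishes for $y\le\gamma_n$. At
$\gamma_n+\Delta_n$ it equals $\theta_n:=a/b=1-O(\sigma^d)$, and it reaches $1$
at $(\tau^2-a^2)/2=O(1)$. On $(\gamma_n,\gamma_n+\Delta_n)$, uniformly,
\begin{equation}\label{eq:slope}
R_n'(y)=\frac{ac(b+c)}{2\Delta_n(\tau^2-2y)^{3/2}}=\frac1\Delta+o(1).
\end{equation}

\begin{lemma}\label{lem:second}
Let $g$ be a local minimizer, let $D_g=\{\gamma_n<y_g<\gamma_n+\Delta_n\}$, and
let $\nu$ be the measure $R_n'(y_g)\one_{D_g}P_n$. For every function $\xi$,
\[
\Bigl\|\int\xi\,(\Phi-g)\,d\nu\Bigr\|^2\le Z_g\int\xi^2\,d\nu .
\]
\end{lemma}
\begin{proof}
For $h\in\cH$ we have
$y_{g+th}=y_g+t\langle\Phi-g,h\rangle-\frac12t^2\|h\|^2$. Expand $\Lambda_n$ to
second order at the sample points in $D_g$, and bound it below by its tangent at
the others. The terms linear in $t$ cancel by \eqref{eq:fixed}. Minimality then
gives $\int\langle\Phi-g,h\rangle^2d\nu\le Z_g\|h\|^2$. Take
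$h=\int\xi(\Phi-g)d\nu$ and apply the Cauchy--Schwarz inequality to
$\|h\|^2=\int\xi\langle\Phi-g,h\rangle d\nu$.
\end{proof}

\begin{lemma}\label{lem:sample}
Under (B1) and (B2), the following hold almost surely. Cubes of side $\sigma$
have $P_n$-measure $O(\sigma^d)$, uniformly. Whenever $f(x_n)\to f_*$, the
measures
\[
\mu_n=\frac1{n\sigma^d}\sum_{i=1}^n\delta_{(X_i-x_n)/\sigma}
\]
converge vaguely to $f_*$ times Lebesgue measure. In particular $K1\to f$
uniformly.
\end{lemma}
\begin{proof}
Fix an integer $m$ and a rational $\epsilon>0$, and consider the grid of cubes of
side $\sigma/m$. At most $1/(\epsilon\sigma^d)$ cubes have probability at least
$\epsilon\sigma^d$. The others can be merged into at most
$1+1/(\epsilon\sigma^d)$ groups of probability at most $2\epsilon\sigma^d$. By
Bernstein's inequality, $|P_n-P|$ exceeds $\epsilon\sigma^d$ on a given cube or
group with probability at most $2e^{-n\sigma^d/C}$. By (B2) and the
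Borel--Cantelli lemma, eventually $|P_n(Q)-P(Q)|\le3\epsilon\sigma^d$ for every
grid cube $Q$. The first two claims follow from this and (B1). The first claim
controls the tails of $G$, so $K1(x_n)=\int G\,d\mu_n\to f_*$, which gives the
third.
\end{proof}

From now on we work on the event where Lemma~\ref{lem:sample} and (B3) hold and
$P_n\to P$ weakly.

The last lemma is needed only for Theorem~\ref{thm:nec}. For integers $m,M\ge1$,
let $\cF_{m,M}$ consist of the functions $h\one\{u>0\}$ on the unit cube such
that $h$ and $u$ have $C^{md+1}$ norm at most $M$, and
$\max_{|\alpha|\le m}|\partial^\alpha u|\ge1/m$ at every point. For a cube $Q$ of
the grid of side $\sigma$, let $e_n(Q)$ be the supremum of $|(P_n-P)F|$ over the
functions $F$ that vanish off $Q$ and belong to $\cF_{m,M}$ after rescaling.

\begin{lemma}\label{lem:emp}
Assume (B1), (B2) and $\liminf n\sigma^{d+4}>0$. Almost surely, for all $m,M$ and
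every finite union $B$ of bounded rational boxes,
\[
\limsup_n\ \sigma^{-2}\sum_{Q\cap B\ne\emptyset}e_n(Q)\le C_{m,M}|B| .
\]
\end{lemma}
\begin{proof}
Given $u$ as above, cover the unit cube by boundedly many smaller cubes, on each
of which $u$ or one of its directional derivatives of order at most $m$ is
bounded away from zero. Van der Corput's sublevel estimate states that
$|U^{(j)}|\ge1$ on an interval implies
$|\{|U|\le\epsilon\}|\le C_j\epsilon^{1/j}$. Applied along lines, it gives
$|\{|u|\le\epsilon\}|\le C\epsilon^{1/m}$.

If $(h',u')$ is uniformly within $\epsilon$ of $(h,u)$, the corresponding
functions differ by at most $\epsilon+M\one\{|u|\le\epsilon\}$. This has $L^2$
norm at most $C\epsilon^{1/(2m)}$. A ball of $C^j$ has uniform metric entropy
$O(\epsilon^{-d/j})$ \cite[Theorem 2.7.1]{vw}. So the bracketing entropy of
$\cF_{m,M}$ in $L^2$ is $O(\epsilon^{-2md/(md+1)})$, and its square root is
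integrable at $0$.

For a class with envelope $\bar F$, the bracketing maximal inequality
\cite[Theorem 2.14.2]{vw} reads
\[
\mathbb E\sup|(P_n-P)F|\le\frac C{\sqrt n}\int_0^{\|\bar F\|_{L^2(P)}}
\sqrt{1+\log N_{[\,]}(\epsilon,L^2(P))}\,d\epsilon .
\]
As $f$ is bounded, rescaling gives $\mathbb Ee_n(Q)\le C\sqrt{\sigma^d/n}$. For
large $n$ the sum in the lemma thus has mean at most
$C|B|(n\sigma^d)^{-1/2}\le C|B|\sigma^2$. Changing one observation changes the
sum by $O(1/n)$. By McDiarmid's inequality, it is almost surely within
$O(\sqrt{\log n/n})=o(\sigma^2)$ of its mean.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tune}}
Write $g=g_{\rm med}$ and $r=\|\Phi-g\|$. The median lies in the convex hull of
the $\Phi(X_i)$, so $g\ge0$ and $P_ng\le\sup K1\le C$. Hence
$r^2\le\tau^2+\|g\|^2$. Comparing $g$ with $0$,
\[
\tau\ge P_nr\ge\frac{P_nr^2}{\sqrt{\tau^2+\|g\|^2}}
\ge\sqrt{\tau^2+\|g\|^2}-\frac C\tau .
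\]
Thus $\|g\|=O(1)$ and $r=\tau+O(1)$. By the first-order condition, $g$ is the
average of the $\Phi(X_i)$ with weights proportional to $1/r(X_i)$. So $g\to f$
uniformly, $\|g\|^2\to\int f^2$, and
\[
\tfrac12(\tau^2-r^2)\to f-\tfrac12\int f^2\quad\text{uniformly}.
\]
The distribution function of $f(X)$ is continuous by (B4). It is strictly
increasing on $[0,\max f]$ because $f$ is continuous. Its sample quantiles
therefore converge. This gives $\tau^2-a^2=O(1)$, $\gamma=t_c-\frac12\int f^2$
and $\gamma+\Delta=t_b-\frac12\int f^2$. \qed

\subsection{Proof of Theorem \ref{thm:class}}\label{ssec:class}
We use Theorem~\ref{thm:liou}, whose proof is independent and comes next. Write
$w_n,Z_n,D_n$ for $w_{g_n},Z_{g_n},D_{g_n}$, and put
$\lambda_n=\gamma_n+\frac12\|g_n\|^2$. Then
$D_n=\{\lambda_n<g_n<\lambda_n+\Delta_n\}$. Pass to a subsequence with
$Z_n\to Z\in[0,1]$ and $\lambda_n\to\lambda\in(-\infty,\infty]$. If $\lambda$ is
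finite, then $w_n=H(g_n)+o(1)$ uniformly, by \eqref{eq:slope}.

Given points $x_n$ with $f(x_n)\to f_*$, put $u_n(z)=g_n(x_n+\sigma z)$ and
$\tilde w_n(z)=w_n(x_n+\sigma z)$. Equation \eqref{eq:fixed} reads
\begin{equation}\label{eq:blow}
u_n=Z_n^{-1}\,G*(\tilde w_n\mu_n).
\end{equation}

\paragraph{Magnified limits when $Z>0$.}
Here $g_n\le K1/Z_n$ is bounded. So is $\|g_n\|^2=P_n[w_ng_n]/Z_n$, and hence
$\lambda$ is finite. By \eqref{eq:blow} and Lemma~\ref{lem:sample}, each
derivative of $u_n$ is uniformly bounded. A subsequence converges locally
uniformly, with all derivatives, to a solution $u$ of \eqref{eq:entire} with
$A=f_*/Z$.

This solution is stable. There is nothing to prove if $A=0$ or $D=\emptyset$.
Otherwise the closed set $\{u=\lambda\}\cup\{u=\lambda+\Delta\}$ is Lebesgue
null, because the Gaussian convolution $u$ is real analytic. The rescaled image
of $\sigma^{-d}\nu$ therefore converges vaguely to $(f_*/\Delta)\one_D\,dz$.
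Apply Lemma~\ref{lem:second} with $\xi(x)=\zeta((x-x_n)/\sigma)$, where $\zeta$
is continuous with compact support. The term $g_n\int\xi\,d\nu$ has norm
$O(\sigma^d)=o(\sigma^{d/2})$. Dividing by $\sigma^d$ and passing to the limit
gives
\[
\Bigl(\frac{f_*}\Delta\Bigr)^2\iint_{D\times D}G(y-z)\zeta(y)\zeta(z)
\le Z\,\frac{f_*}\Delta\int_D\zeta^2 .
\]
This is \eqref{eq:stable}, and it extends to $\zeta\in L^2$ by density.

\paragraph{The case $Z>0$, $\lambda\ge0$.}
Put $T=Z(2\lambda+\Delta)$. By Theorem~\ref{thm:liou}, if $x_n\to x$ and
$f(x)\ne T$, then
\begin{equation}\label{eq:dich}
\text{every limit point of }(w_n(x_n),g_n(x_n))\text{ is }(0,0)\text{ or }
(1,f(x)/Z).
\end{equation}
The second value requires $f(x)\ge Z(\lambda+\Delta)$.

Choose one point in each of the countably many components of $\{f\ne T\}$, and
pass to a subsequence along which $w_n$ converges at all of them. By
\eqref{eq:dich}, $\min(w_n,1-w_n)\to0$ locally uniformly on $\{f\ne T\}$. Since
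$w_n$ is continuous, it converges locally uniformly on each component, to $0$ or
to $1$. Let $S$ be the interior of the closure of the union of the components
with limit $1$. It differs from that union only within $\{f=T\}$, and (C1)
holds. On $\overline S$ we have $f\ge Z(\lambda+\Delta)=(T+\Delta Z)/2$, so $S$
is bounded.

Now $w_n\to\one_S$ and $g_n\to f\one_S/Z$, boundedly and locally uniformly on an
open set that has probability one by (B4). Therefore $Z=\lim P_nw_n=P(S)$. In
particular $S$ is nonempty and (C3) holds. Also
\[
\frac1{Z^2}\int_Sf^2=\lim\|g_n\|^2=2\lambda-2\gamma=\frac TZ+\beta,
\]
which is (C2). Scheff\'e's lemma gives convergence in $L^1$. This is (iii).

\paragraph{The case $Z>0$, $\lambda<0$.}
Since $w_n\ge H(0)-o(1)$ and $H(0)>0$, eventually no point is rejected. The
concave map $s\mapsto AH(s)$ on $[0,\infty)$ has a unique fixed point. It lies
above the diagonal before that point and below it afterwards. Any solution of
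\eqref{eq:entire} satisfies $\sup u\le AH(\sup u)$ and $\inf u\ge AH(\inf u)$, so
it equals the fixed point. Solving for it, we find that, locally uniformly,
\[
w_n\to w=\min\{1,|\lambda|/(\Delta-f/Z)_+\},\qquad g_n\to g=fw/Z .
\]
As before, $Z=Pw$, the convergence holds in $L^1$, and
$\int g^2=2\lambda-2\gamma$. Since $w$ is a nondecreasing function of $f$, we have
$\int gf=P[wf]/Pw\ge Pf=\int f^2$. By Cauchy--Schwarz, $\int g^2\ge\int f^2$.
Hence $\beta+\Delta=-2\gamma>\int f^2$. Under a percentile tuning,
$\beta+\Delta=\int f^2-2t_c$. This is (ii).

\paragraph{The case $Z=0$.}
We have $P_ng_n\le\sup K1\le C$. If $\lambda=\infty$, Markov's inequality gives
$P_n(w_n>0)=P_n(g_n>\lambda_n)\to0$.

If $\lambda<\infty$, then $\|g_n\|$ is bounded. For a cube $Q$ of side $\sigma$
we have $\|\int_Q\Phi\,d\nu\|\ge e^{-d/4}\tau\,\nu(Q)$. Lemma~\ref{lem:second}
with $\xi=\one_Q$, together with \eqref{eq:slope}, therefore yields
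\begin{equation}\label{eq:ramp}
P_n(Q\cap D_n)\le CZ_n\sigma^d .
\end{equation}
Points outside $D_n$ with positive weight have weight at least $\theta_n$, so
their $P_n$-measure is at most $Z_n/\theta_n$. Thus $\{w_n>0\}$ has
$P_n$-measure $O(Z_n)$ in each bounded set, and again $P_n(w_n>0)\to0$.

It remains to show that $\int\min(g_n,f)\to0$. Fix $M$. Let $E_n$ be the set of
$x$ such that the probability measure $w_nP_n/Z_n$ gives each ball $B(x,r)$ mass
at most $Mr^d$. By the Hardy--Littlewood maximal inequality, $|E_n^c|\le C/M$.

Take any $x_n\in E_n$ with $f(x_n)\to f_*\ge1/M$. The measure
$\tilde w_n\mu_n/Z_n$ gives $B(0,r)$ mass at most $Mr^d$. So by \eqref{eq:blow},
a subsequence of $u_n$ converges locally uniformly to some $u$. If
$\lambda=\infty$, then $\tilde w_n$ eventually vanishes on each ball. If
$\lambda<\infty$, then $\tilde w_n\to H(u)$ locally uniformly, and $H(u)=0$
because $\tilde w_n\mu_n\to0$ and $f_*>0$. On each ball, all points of positive
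weight then eventually come from $D_n$. By \eqref{eq:ramp}, the measure
$\tilde w_n\mu_n/Z_n$ gives the ball mass at most $C\sup\tilde w_n\to0$, the
supremum being over the ball. In both cases \eqref{eq:blow} and the growth bound
give $g_n(x_n)\to0$.

So $g_n\to0$ uniformly on $E_n\cap\{f\ge1/M\}$, and
\[
\limsup\int\min(g_n,f)\le C/M+P(f(X)<1/M).
\]
Letting $M\to\infty$ gives (i). \qed

\subsection{Proof of Theorem \ref{thm:liou}}
Put $\kappa=A/\Delta$. If $\kappa\le1$, the hypothesis $A\ne2\lambda+\Delta$
implies $AH(s)<s$ for all $s>0$. Then $\sup u\le AH(\sup u)$ forces $u=0$.

So let $\kappa>1$. Testing \eqref{eq:stable} with indicators of balls shows that
\begin{equation}\label{eq:noball}
\text{$D$ does not contain arbitrarily large balls.}
\end{equation}
This excludes constants with $0<H(u)<1$.

Every solution is real analytic with bounded derivatives. A nonconstant solution
satisfies $0<u<A$, its level sets are null, and $D\ne\emptyset$. Its gradient
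$v=\nabla u$ satisfies
\begin{equation}\label{eq:lin}
v=\kappa\,G*(\one_Dv).
\end{equation}

\emph{Step 1: no nonconstant solution has $v=|v|e$ on $D$ for a fixed unit vector
$e$.} Otherwise \eqref{eq:lin} shows that $u(x)=U(x\cdot e)$ with $U'>0$. The
limits $u_-<u_+$ of $U$ at $\mp\infty$ are zeros of $AH(s)-s$. Put $h=H(U)$.
Since $U$ is the convolution of $Ah$ with an even density,
$\int hU'=\int Uh'$. These two integrals add up to $(u_+^2-u_-^2)/A$. Hence
\[
\int_{u_-}^{u_+}\bigl(AH(s)-s\bigr)\,ds=0 .
\]
The integrand therefore has a third zero between $u_-$ and $u_+$. It has at most
one zero on each of its three linear pieces, so $u_-=0$ and
$u_+=A\ge\lambda+\Delta$. The integral is then $A(A-2\lambda-\Delta)/2\ne0$, a
contradiction.

\emph{Step 2.} Suppose that $u$ is stable and nonconstant, and put
\[
E(y,z)=\one_D(y)\one_D(z)\,G(y-z)\bigl(|v(y)||v(z)|-v(y)\cdot v(z)\bigr)\ge0 .
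\]
We claim that
\[
\epsilon_0:=\inf_{x\in D}\iint E(y,z)\,e^{-|y-x|-|z-x|}\,dy\,dz>0 .
\]
If not, choose $x_j\in D$ along which the integral tends to $0$. A subsequence of
$u(x_j+\cdot)$ converges in $C^1_{\rm loc}$ to a solution $u_\infty$ with
$u_\infty(0)\in[\lambda,\lambda+\Delta]$.

If $u_\infty$ is nonconstant, Fatou's lemma shows that its function $E$ vanishes.
Its nonzero gradients on its set $D$ then all point the same way, contrary to
Step 1.

If $u_\infty\equiv s$, then $s=AH(s)$. So $s=\lambda$ only if $\lambda=0$, and
$s=\lambda+\Delta$ only if $A=\lambda+\Delta$. Since $0<u<A$, in every case
$D-x_j$ eventually contains any given ball. This contradicts \eqref{eq:noball}
and proves the claim.

\emph{Step 3.} Let $\eta(x)=e^{-\epsilon|x|}$ with $0<\epsilon\le\frac12$. By
\eqref{eq:lin} and symmetry,
\[
\int_D|v|^2\eta^2=\kappa\iint_{D\times D}G(y-z)\,v(y)\cdot v(z)\,
\frac{\eta(y)^2+\eta(z)^2}2 .
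\]
So \eqref{eq:stable} with $\zeta=|v|\eta$ gives
\[
\iint E\,\eta(y)\eta(z)\le\frac12\iint_{D\times D}G(y-z)\,v(y)\cdot v(z)
\bigl(\eta(y)-\eta(z)\bigr)^2\le C\epsilon^2\int_D\eta^2 .
\]
On the other hand, $\eta(x)^2\le\eta(y)\eta(z)e^{(|y-x|+|z-x|)/2}$. Multiplying
the bound of Step 2 by $\eta(x)^2$ and integrating over $x\in D$ gives
\[
\epsilon_0\int_D\eta^2\le C\iint E\,\eta(y)\eta(z).
\]
The constants do not depend on $\epsilon$. Thus $\epsilon_0\le C\epsilon^2$ for
all small $\epsilon$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:exist}}
Let $Z=P(S)$ and $\lambda=(T/Z-\Delta)/2$. The hypotheses say that $\lambda>0$,
that $f/Z>\lambda+\Delta$ on $\overline S$, and that
$Z^{-2}\int_Sf^2=2\lambda-2\gamma$. Let $\vartheta$ be the signed distance to
$\partial S$, positive in $S$. Fix $\delta>0$ so small that
\begin{itemize}
\item $P(\vartheta>\delta)>0$, and $f-T$ has the sign of $\vartheta$ on
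$\{|\vartheta|\le\delta\}$;
\item $f>\Delta P(\vartheta\ge-\delta)$ on $\{\vartheta\ge-\delta\}$;
\item the image under $f$ of the restriction of $P$ to $\{|\vartheta|\le\delta\}$
has a density bounded by some $\bar\pi$ with $2\beta\bar\pi<1$.
\end{itemize}
The last choice is possible by the coarea formula, since $\chi(S)<1$.

Put $L_n(w)=\int_0^wR_n^{-1}$. Then
$\Lambda_n(y)=\max_{0\le w\le1}(wy-L_n(w))$, with the maximum at $w=R_n(y)$. We
have $L_n'(w)=\gamma+\Delta w+o(1)$ uniformly on $(0,\theta_n)$, and $L_n'$ is
bounded on $(\theta_n,1)$. Hence $L_n(w)=\gamma w+\frac12\Delta w^2+o(1)w$
uniformly on $[0,1]$.

Call weights $w\in[0,1]^n$ \emph{feasible} if $w\ge\theta_n$ where
$\vartheta\ge\delta$ and $w=0$ where $\vartheta\le-\delta$. Maximize
$P_n[wy_g-L_n(w)]$ over $g\in\cH$ and feasible $w$. For fixed $w$ the best $g$ is
$Kw/P_nw$, and twice the resulting value is
\[
\mathcal E_n(w)=\frac{P_n[wKw]}{P_nw}-2P_nL_n(w).
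\]
Let $w_n$ maximize $\mathcal E_n$ over feasible weights, and let
$g_n=Kw_n/P_nw_n$. We will show that, for large $n$,
\begin{equation}\label{eq:slack}
y_{g_n}>\gamma_n+\Delta_n\text{ on }\{\vartheta\ge\delta\},\qquad
y_{g_n}<\gamma_n\text{ on }\{\vartheta\le-\delta\}.
\end{equation}
Then $w_g$ is feasible for all $g$ near $g_n$, and so
\[
P_n\Lambda_n(y_g)=P_n[w_gy_g-L_n(w_g)]\le\tfrac12\mathcal E_n(w_n)
\le P_n\Lambda_n(y_{g_n}).
\]
This makes $g_n$ a local minimizer.

\emph{Step 1: convergence in mean.} We use the inequality
$P_n[wKw]\le P_n[w^2K1]$ repeatedly. For feasible $w$ it gives
\[
\mathcal E_n(w)\le\frac{P_n[wf]}{P_nw}+\beta P_nw
-P_n\Bigl[w(1-w)\Bigl(\frac f{P_nw}-\Delta\Bigr)\Bigr]+o(1).
\]
The subtracted term is nonnegative for large $n$, by the choice of $\delta$.

Any weak limit point of $w_nP_n$ has the form $\omega P$, with $0\le\omega\le1$
and $\omega=\one_S$ on $\{|\vartheta|>\delta\}$. Put
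$\mathcal E(\omega)=P[\omega f]/P\omega+\beta P\omega$. The weights $\one_S$ are
feasible and $\mathcal E_n(\one_S)\to\mathcal E(\one_S)$. Hence
$\mathcal E(\omega)\ge\mathcal E(\one_S)$. With $s=P\omega-Z$ and
$I=P[\,|\omega-\one_S|\,|f-T|\,]$, condition (C2) gives
\[
\mathcal E(\omega)-\mathcal E(\one_S)=\frac{\beta s^2-I}{Z+s}.
\]
The image of $|\omega-\one_S|P$ under $f$ has density at most $\bar\pi$, and it
has mass at least $|s|$ on one side of $T$. So $I\ge s^2/(2\bar\pi)$. Since
$2\beta\bar\pi<1$, we conclude that $I=0$, that is, $\omega P=\one_SP$. As
$P(\partial S)=0$, it follows that $P_n|w_n-\one_S|\to0$. Consequently
\[
P_nw_n\to Z,\qquad\|g_n\|^2\to2\lambda-2\gamma,\qquad
g_n\to f\one_S/Z\text{ in }L^1 .
\]

\emph{Step 2: exponential decay away from $\partial S$.} Let
$s\in[\delta/2,\delta]$. We treat the two sides of the boundary together, with
the notation
\begin{align*}
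\text{outside:}&\quad\zeta=w_n,&\zeta_s&=\zeta\one\{\vartheta\le-s\},
&w'&=w_n-\zeta_s;\\
\text{inside:}&\quad\zeta=(\theta_n-w_n)_+,&\zeta_s&=\zeta\one\{\vartheta\ge s\},
&w'&=w_n+\zeta_s .
\end{align*}
In both cases $w'$ is feasible and $\zeta_s$ is supported in
$\{\delta/2\le|\vartheta|\le\delta\}$. By Step 1, $m(s):=P_n\zeta_s\to0$. Put
$B_s=P_n[\zeta_sK(\zeta-\zeta_s)]$.

Outside, $P_n[w'Kw']-P_n[w_nKw_n]$ equals $-P_n[\zeta_sK\zeta_s]-2B_s$. Inside,
it equals $2P_n[\zeta_sKw']-P_n[\zeta_sK\zeta_s]$, and
$w'\ge\theta_n-(\zeta-\zeta_s)$. The change of denominator adds
$(2\lambda-2\gamma+o(1))m(s)$ to $\mathcal E_n$ outside, and subtracts this
amount inside. Together with the estimates for $L_n$, this gives, uniformly in
$s$,
\[
0\ge\mathcal E_n(w')-\mathcal E_n(w_n)\ge P_n[\zeta_s\Psi]-o(1)m(s)-CB_s,
\]
where
\[
\Psi=\begin{cases}2\lambda+(\Delta-f/Z)\zeta_s&\text{outside},\\
(2-\zeta_s)(f/Z-\Delta)-2\lambda&\text{inside}.\end{cases}
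\]
On the support of $\zeta_s$ we have $\Psi\ge\min\{2\lambda,|f-T|/Z\}$, which is
bounded away from zero. Hence $m(s)\le CB_s$.

By Lemma~\ref{lem:sample} we can fix $M$ so large that the pairs of points at
distance at least $M\sigma$ contribute at most $m(s)/2$ to $CB_s$. Since
$\vartheta$ is $1$-Lipschitz, the other pairs contribute at most
$C'(m(s-M\sigma)-m(s))$. Thus
\[
m(s)\le\frac{2C'}{1+2C'}\,m(s-M\sigma).
\]
Iterating gives $m(3\delta/4)\le e^{-1/(C\sigma)}$ for large $n$.

At a point at distance at least $\delta$ from $\partial S$, on the side
considered,
\[
K\zeta\le\tau^2m(3\delta/4)+\sup_{|x|\ge\delta/4}k(x)\to0 .
\]
So $g_n\to0$ uniformly on $\{\vartheta\le-\delta\}$, and $g_n\ge f/Z-o(1)$
uniformly on $\{\vartheta\ge\delta\}$. Since $y_{g_n}=g_n-\lambda+\gamma+o(1)$,
this proves \eqref{eq:slack}. \qed

\subsection{Proof of Theorem \ref{thm:nec}}
Keep the notation of Section~\ref{ssec:class}, and work also on the event of
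Lemma~\ref{lem:emp}. We have $Z=P(S)$, $\|g_n\|^2\to T/Z+\beta$ and
$\lambda=(T/Z-\Delta)/2>0$. Choose a compact neighborhood $U$ of $\partial S$ on
which $f$ is $C^2$, $f>Z(\lambda+\Delta)$, and $f=T$ only on $\partial S$. By
\eqref{eq:dich}, $D_n\cap U$ eventually lies in any given neighborhood of
$\partial S$.

Let $V$ be a smooth vector field supported in the interior of $U$. Put
\[
\omega=\min(w_n,\theta_n),\qquad q=R_n'(y_{g_n})\one_{D_n}V\cdot\nabla g_n .
\]
Then $q=V\cdot\nabla\omega$ almost everywhere. Lemma~\ref{lem:second} with
$\xi=V\cdot\nabla g_n$ reads
\begin{equation}\label{eq:var}
P_n[qKq]-P_n[q\,V\cdot\nabla Kw_n]-\frac2{Z_n}P_n[qKw_n]\,P_nq
+\|g_n\|^2(P_nq)^2\le0 .
\end{equation}

\emph{Step 1: replacing $P_n$ by $P$.} Let $\ell$ be $\lambda_n$ or
$\lambda_n+\Delta_n$. There is an $m$ such that, for large $n$,
\[
\max_{|\alpha|\le m}\sigma^{|\alpha|}|\partial^\alpha(g_n-\ell)|\ge1/m
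\quad\text{on }U .
\]
Otherwise some magnified limit, being analytic, would be identically $\lambda$
or $\lambda+\Delta$. By \eqref{eq:entire} this needs $\lambda=0$ or
$A=\lambda+\Delta$, and both are excluded.

Call a sequence of functions $h$ \emph{tame} if
$\sigma^{|\alpha|}\partial^\alpha h$ is uniformly bounded for each $\alpha$.
Examples are $g_n$, $\sigma V\cdot\nabla g_n$, and the images of bounded
functions under $K$ or under $\bar Kw:=k*(fw)$. The formula \eqref{eq:slope} has
uniformly bounded derivatives on bounded intervals, and
\[
\one_{D_n}=\one\{g_n>\lambda_n\}+\one\{g_n<\lambda_n+\Delta_n\}-1 .
\]
So if $h$ is tame, then on each grid cube in $U$ the functions $\sigma qh$ and
$\omega h$ are sums of boundedly many rescaled members of a fixed $\cF_{m,M}$.
Apply Lemma~\ref{lem:emp} to neighborhoods $B$ of $\partial S$ of arbitrarily
small volume. For tame $h$ we obtain
\begin{equation}\label{eq:swap}
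(P_n-P)[\sigma qh]=o(\sigma^2),\qquad(P_n-P)[\omega h]=o(\sigma^2).
\end{equation}
The second estimate also requires that $h=o(\sigma^2)$ uniformly outside every
neighborhood of $\partial S$.

The first estimate gives $P_nq=Pq+o(1)$. Used twice, it gives
\[
P_n[qKq]=P[qKq]+o(1)=P_n[q\bar Kq]+o(1)=P[q\bar Kq]+o(1).
\]
It also gives $P_n[q\,V\cdot\nabla Kw_n]=P_n[w_n\Theta]+o(1)$, where
\[
\Theta(y)=\int f(x)q(x)\,V(x)\cdot\nabla k(x-y)\,dx .
\]
The function $\sigma^2\Theta$ is tame, and it is exponentially small outside
every neighborhood of $\partial S$. In particular $P_n|\Theta|=o(\sigma^{-2})$.
Since $w_n-\omega=O(\sigma^d)$ and $d\ge2$, we may replace $w_n$ by $\omega$. The
second estimate in \eqref{eq:swap} then yields
\[
P_n[q\,V\cdot\nabla Kw_n]=P[\omega\Theta]+o(1)
=P[q\,V\cdot\nabla\bar K\omega]+o(1).
\]
In the same way, $P_n[qKw_n]=P[q\bar K\omega]+o(1)$.

\emph{Step 2: passing to the limit.} It remains to find the limits of two
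quadratic forms in $\omega$. With $q=V\cdot\nabla\omega$, they are
\[
\cQ_1(\omega)=P[q\bar K\omega],\qquad
\cQ_2(\omega)=P[q(\bar Kq-V\cdot\nabla\bar K\omega)].
\]
At an exponentially small cost, replace $f$ by a compactly supported $C^2$
function that equals $f$ near the support of $V$. Put $Y=fV$. Each form can be
written as $\iint Y(x)\cdot\nabla\omega(x)\,\ell_j(x,y)\,\omega(y)\,dx\,dy$, with
\begin{align*}
\ell_1&=k(x-y)f(y),\\
\ell_2&=f(y)(V(y)-V(x))\cdot\nabla k(x-y)-k(x-y)\dv Y(y).
\end{align*}
Integrating by parts in $x$ gives
$\cQ_j(\omega)=\iint\Gamma_j(x,y)\omega(x)\omega(y)$, where
$\Gamma_j=-\dv_x(Y(x)\ell_j)$. With $z=(x-y)/\sigma$, Taylor's formula gives
\[
\Gamma_j(x,y)=-\sigma^{-d-1}Y(y)\cdot\nabla_z\ell_j^0(y,z)
+O(\sigma^{-d}e^{-|z|}),
\]
where
\[
\ell_1^0=f(y)G(z),\qquad\ell_2^0=-f(y)(DV(y)z)\cdot\nabla G(z)-G(z)\dv Y(y).
\]
Both functions are even in $z$. So the leading term of $\Gamma_j$ is odd in $z$
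and Lipschitz in $y$, with Gaussian decay in $z$. It follows that
$\Gamma_j(x,y)+\Gamma_j(y,x)=O(\sigma^{-d}e^{-|z|})$. By Young's inequality, the
forms $\cQ_j$ are bounded on $L^2$, uniformly in $\sigma$.

For a fixed smooth $\omega$, as $\sigma\to0$,
\[
\cQ_1(\omega)\to-\frac12\int\dv(f^2V)\,\omega^2,\qquad
\cQ_2(\omega)\to\frac12\int\dv\bigl(f(V\cdot\nabla f)V\bigr)\,\omega^2 .
\]
The forms involve $\omega$ only on a fixed compact set. By uniform boundedness,
these limits therefore extend to sequences converging in $L^2_{\rm loc}$. Our
$\omega$ converges to $\one_S$ in this sense. With $v=V\cdot\bn$, the divergence
theorem gives
\[
\cQ_1\to-\frac{T^2}2\int_{\partial S}v,\qquad
\cQ_2\to\frac T2\int_{\partial S}v^2\,\partial_{\bn}f,\qquad
Pq\to-T\int_{\partial S}v .
\]
Insert these limits and $\|g_n\|^2\to T/Z+\beta$ in \eqref{eq:var}. The result is
\[
2\beta T\Bigl(\int_{\partial S}v\Bigr)^2\le-\int_{\partial S}v^2\,\partial_{\bn}f .
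\]
By approximation this holds for every continuous $v$ on $\partial S$. If
$\partial_{\bn}f>0$ at some point, a nonzero $v$ of mean zero supported near that
point violates it. Hence $\partial_{\bn}f=-|\nabla f|<0$ on $\partial S$. Taking
$v=1/|\nabla f|$ gives $\chi(S)\le1$. \qed

\subsection{Proof of Corollary \ref{cor:robust}}
By the coarea formula and Sard's theorem,
\[
\int_0^\infty\int_{\{f_0=t\}}|\nabla f_0|^{-1}\,dt\le|\{f_0>0\}|<\infty .
\]
So there are regular values $t\to0$ along which
$t\int_{\{f_0=t\}}|\nabla f_0|^{-1}\to0$. For such $t$, put $S=\{f_0>t\}$,
$Z_0=\int_Sf_0$ and $f_*=f_0\one_S/Z_0$. Define
\[
\beta=Z_0^{-2}\int_Sf_0(f_0-t),\qquad\Delta=t/2,\qquad
\gamma=-(\beta+\Delta)/2 .
\]
As $t\to0$ we have $\beta\to\int f_0^2$. So for small $t$ we have $\chi(S)<1$ and
$\|f_*-f_0\|_{L^1}<\epsilon$, and $S$ satisfies all hypotheses of
Theorem~\ref{thm:exist} for $f_0$. Near $\overline S$ we have $f=(1-p)f_0$.
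Hence $S$ satisfies them for $f$ as well, at level $(1-p)t$ and with the same
index. Finally, $f\one_S/P(S)=f_*$. \qed

\subsection{Proof of Corollary \ref{cor:gauss}}
These densities satisfy (B1) and (B4). Let $M=\max f$. The only bounded component
of $\{f\ne T\}$ is $\{f>T\}$, so every cluster is of this form, with $0<T<M$. It
is smooth.

Let $\pi(t)=t\int_{\{f=t\}}|\nabla f|^{-1}$ be the density of $f(X)$. For a
Gaussian, $\pi(t)$ is proportional to $(\log(M/t))^{d/2-1}$ on $(0,M)$. For a
Student density with $m$ degrees of freedom, it is proportional to
$s(s-1)^{d/2-1}$, where $s=(M/t)^{2/(m+d)}$. In both cases $\pi$ is nonincreasing
if $d\ge2$.

Put $Z(t)=P(f(X)>t)$ and $N(t)=\int f(f-t)_+=\int_t^\infty Z$. For a cluster at
level $T$,
\[
\beta=N(T)/Z(T)^2,\qquad\chi=2\pi(T)N(T)/Z(T)^2 .
\]
For $d\ge2$ the function $Z$ is convex, so it lies above its tangent at $t$.
Integrating gives
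\begin{equation}\label{eq:convex}
2\pi(t)N(t)\ge Z(t)^2,
\end{equation}
with strict inequality if $\pi$ is strictly decreasing. For a Gaussian with
$d\ge3$, every cluster therefore has $\chi>1$. Part (b) follows from
Theorem~\ref{thm:nec}.

For (a), inequality \eqref{eq:convex} shows that
$(N/Z^2)'=(2\pi N-Z^2)/Z^3\ge0$. A cluster would thus require
$\beta\ge N(0)=\int f^2$, contrary to Lemma~\ref{lem:tune}.

For a Gaussian on $\R$, the standard normal quantiles of orders $0.875$ and
$0.925$ are below $1.16$ and $1.44$. With the percentiles of \cite{ks},
Lemma~\ref{lem:tune} gives
\[
\beta/M<2^{-1/2}-e^{-1.16^2/2}-e^{-1.44^2/2}<0.71-0.51-0.35<0,
\]
whereas a cluster requires $\beta=N(T)/Z(T)^2>0$.

In all cases of (a), alternatives (ii) and (iii) of Theorem~\ref{thm:class} are
impossible. Every sequence of local minimizers therefore has a subsequence that
collapses, and this is the asserted uniform convergence. \qed

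\end{document}
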